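# A Short Proof of the Conditional Validity of Pilot-Assisted Data Fission in Gaussian Growth Curve Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data fission permits inference after variable selection in growth curve models by adding Gaussian noise to the outcome for selection and subtracting it for inference. When the noise is generated from an estimated covariance matrix, however, the two responses are dependent. Lei, Zhang and Cao (2026) proved that the standardized plug-in estimator is nevertheless asymptotically normal, given the design and the selected model. Their theorem concerns Gaussian outcomes and a fixed model with the same covariates for the intercept and the slope. It requires variance components estimated at the parametric rate from a vanishing fraction of the participants, a non-informative observation schedule, moment conditions, and a selection probability bounded away from zero. We give a short proof under the same assumptions. The standardized estimator differs by $o_p(1)$ from an explicit standard normal vector that is exactly independent of the design and the selection response. The proof needs one elementary lemma, Markov's inequality and the law of large numbers, and it uses neither divergence bounds nor empirical-process theory.

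## 1 Introduction

### 1.1 Data Fission in Growth Curve Models

Growth curve models relate baseline characteristics to the level and rate of change of a repeatedly measured outcome. When those characteristics are chosen from the data, the usual confidence intervals can lose their coverage. One remedy is to randomize the response (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025). If $Y\sim N(\mu,\Sigma_0)$ and $W\sim N(0,\Sigma_0)$ are independent, then so are $Y+W$ and $Y-W$. Any selector can be applied to the first vector without affecting inference based on the second.

### 1.2 Estimated Covariance and Existing Proofs

This independence fails once $\Sigma_0$ is estimated. For a scalar error variance, Rasines and Young (2023) proved a conditional central limit theorem under structural conditions on the selection event, and Leiner et al. (2025) considered regression with a fixed number of covariates. Perry et al. (2026) treated penalized M-estimators, using normal approximation on finite unions of convex sets.

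Lei et al. (2026, Theorem 4.6) allow correlated longitudinal outcomes, a nonlinear mean and an arbitrary measurable selector. Theirs is the only proof of that theorem known to us, and it has two substantial parts. The first compares the joint law of the estimator and the high-dimensional selection response with a product law. It uses Pinsker's inequality, the Gaussian Kullback–Leibler formula, a Schur complement, and perturbation bounds for the blocks of the joint covariance matrix. The second controls the shift of the target under estimated weights by a bracketing-entropy maximal inequality. The argument is supported by thirteen auxiliary lemmas and a separate theorem on population projections.

### 1.3 Proposed Argument

Both parts can be avoided. Suppose for the moment that $\widehat\Sigma$ is nonrandom and that $W\sim N(0,\widehat\Sigma)$. However inaccurate $\widehat\Sigma$ may be,

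$$
\operatorname{Cov}\big(\Sigma_0^{-1}Y-\widehat\Sigma^{-1}W,\;Y+W\big)=I-I=0. \tag*{[1]}
$$

We therefore leave the selection response untouched and approximate only the estimator, using the first vector in [1]. The approximation is exactly independent of selection, so no joint laws have to be compared. Its error has fixed dimension, and its main term is a sum of centered independent vectors once the pilot participants are held fixed. A variance calculation then replaces the maximal inequality.

These ingredients have precedents. Identity [1] is a form of the decomposition for general noise covariance in Rasines and Young (2023), used here only as a proof device. Conditioning on the subsample that estimates a nuisance parameter is the argument of Bickel (1982) and Schick (1986); see also Chernozhukov et al. (2018). The insensitivity of unbiased estimating equations to estimated weights is familiar from Liang and Zeger (1986).

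From Lei et al. (2026) we keep the separation of pilot and non-pilot terms and the recentering at the population projection. Our Lemma B.1 plays the role of their Lemma B.7 and of the centering argument in their Step 2.3.1. We prove it directly and invoke none of their results.

## 2 Model Framework and Inferential Targets

### 2.1 Growth Curve Model

Participant $i=1,\ldots,N$ contributes $O_i=(X_i,T_i,Z_i,Y_i)$. Here $X_i$ holds the baseline covariates, $Y_i\in\mathbb R^{T_i}$ holds the outcomes at times $t_i\in\mathbb R^{T_i}$, and $Z_i=(1_{T_i},t_i)$. Let $\Theta$ be the set of pairs $\theta=(\sigma^2,D)$ with $\sigma^2>0$ and $D$ a symmetric positive-definite $2\times2$ matrix. For an unspecified function $m$ with values in $\mathbb R^2$, put

$$
\mu_i=Z_i\,m(X_i),\qquad \Sigma_i(\theta)=Z_iDZ_i^\top+\sigma^2I_{T_i}.
$$

The true parameter is $\theta_0=(\sigma_0^2,D_0)\in\Theta$, and $\Sigma_{0i}=\Sigma_i(\theta_0)$. The design is $\mathcal D_N=\{(X_i,T_i,Z_i):i\le N\}$. We write $Y$ and $\mu$ for the stacked vectors, and $\Sigma(\theta)$ and $\Sigma_0$ for the corresponding block-diagonal matrices.

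### 2.2 Projection Targets

A model $M$ consists of a covariate set $M_I$ for the intercept and a set $M_S$ for the slope. It has $d=|M_I|+|M_S|+2$ coefficients and working design

$$
X_{i,M}=Z_iC_i,\qquad
C_i=\begin{pmatrix}1&X_{i,M_I}^\top&0&0\\0&0&1&X_{i,M_S}^\top\end{pmatrix}.
$$

As in Lei et al. (2026), the stacked matrix $X_M$ is taken to have full column rank. The design-conditional and population targets are

$$
\beta^D=(X_M^\top\Sigma_0^{-1}X_M)^{-1}X_M^\top\Sigma_0^{-1}\mu,\qquad
\beta^P=\{\mathbb E(X_{i,M}^\top\Sigma_{0i}^{-1}X_{i,M})\}^{-1}\mathbb E(X_{i,M}^\top\Sigma_{0i}^{-1}\mu_i).
$$

The population residual is $r_i=\mu_i-X_{i,M}\beta^P$.

## 3 Selective Inference with Estimated Covariance

### 3.1 Pilot-Assisted Data Fission

A pilot set $\mathcal P\subset\{1,\ldots,N\}$ of size $N_s$ is drawn independently of the data, and $\widehat\theta\in\Theta$ is computed from $(O_i)_{i\in\mathcal P}$. Let $\widehat\Sigma=\Sigma(\widehat\theta)$. Given the data and $\mathcal P$, draw $\widehat W\sim N(0,\widehat\Sigma)$ and form, for all $N$ participants,

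$$
\widehat Y^{\rm sel}=Y+\widehat W,\qquad \widehat Y^{\rm inf}=Y-\widehat W.
$$

A measurable selector, which may also use the design, is applied to $\widehat Y^{\rm sel}$. Let $\mathcal E_M$ be the event that it returns $M$. The estimator and its estimated covariance matrix are

$$
\widehat\beta=(X_M^\top\widehat\Sigma^{-1}X_M)^{-1}X_M^\top\widehat\Sigma^{-1}\widehat Y^{\rm inf},\qquad
\widehat V=2(X_M^\top\widehat\Sigma^{-1}X_M)^{-1}.
$$

### 3.2 Asymptotic Validity

The model $M$ is fixed as $N\to\infty$, while the number of candidate covariates may grow. The following are the five assumptions of Lei et al. (2026), stated for this $M$. Norms are Euclidean for vectors and spectral for matrices.

**Assumption 1.** The $O_i$ are independent draws from one population, $\mathbb E T_i<\infty$, and $Y_i\mid X_i,T_i,Z_i\sim N(\mu_i,\Sigma_{0i})$.

**Assumption 2.** $N_s\to\infty$, $N_s/N\to0$, and $\|\widehat\theta-\theta_0\|=O_p(N_s^{-1/2})$.

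**Assumption 3.** $M_I=M_S=J$. For each $\theta$ in a fixed neighborhood $\Theta_0\subset\Theta$ of $\theta_0$, the matrix $B_0(\theta)=\mathbb E\{Z_i^\top\Sigma_i(\theta)^{-1}Z_i\mid X_i\}$ is nonrandom and positive definite.

**Assumption 4.** Let $X_{i,\rm full}$ be the working design with every candidate term. For constants $0<c_1\le c_2<\infty$ and $C_h<\infty$,

$$
c_1I\preceq\mathbb E(X_{i,\rm full}^\top\Sigma_{0i}^{-1}X_{i,\rm full})\preceq c_2I,\qquad
\mathbb E\|X_{i,M}^\top\Sigma_{0i}^{-1}r_i\|^2\le C_h.
$$

**Assumption 5.** $\mathbb P(\mathcal E_M\mid\mathcal D_N)\ge c_4$ for a constant $c_4>0$.

**Theorem 3.1** (Lei et al., 2026, Theorem 4.6). *Let $T_{M,N}=\widehat V^{-1/2}(\widehat\beta-\beta^D)$, and let $\Phi_d$ be the $N(0,I_d)$ distribution function. Under Assumptions 1–5, with inequalities read coordinate by coordinate,*

$$
\sup_{z\in\mathbb R^d}\big|\mathbb P(T_{M,N}\le z\mid\mathcal E_M,\mathcal D_N)-\Phi_d(z)\big|\xrightarrow{p}0. \tag*{[2]}
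$$

The proof, given in Appendix B, uses Assumptions 1–4 to construct a vector $\xi=\xi_N$ such that

$$
\xi\sim N(0,I_d),\qquad \xi\ \text{is independent of}\ (\mathcal D_N,\widehat Y^{\rm sel}),\qquad T_{M,N}=\xi+o_p(1). \tag*{[3]}
$$

Conditioning on selection does not change the law of $\xi$, and Assumption 5 keeps the error negligible after conditioning.

## 4 Discussion

Representation [3] explains why the form of the selector is irrelevant: the same $\xi$ serves for every selector. The proof also separates the roles of the assumptions. Gaussianity turns [1] into independence. The pilot makes $\widehat\Sigma$ behave as a fixed matrix for all but a vanishing fraction of the participants. Assumption 3 keeps the estimating equation unbiased under incorrect weights.

Like the original theorem, the result does not cover variance components estimated from all the outcomes, or models with $M_I\ne M_S$.

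# Appendix

## A Discussion of Assumptions

The number of candidate covariates never enters the proof. The bounds depend on the population only through the law of $X_{i,M}$ and through $\theta_0$, $\Theta_0$ and $C_h$. The covariates need not be centered, and $Z_i$ need not have full rank.

The rate in Assumption 2 is used in a single line, the bound on $R_2$ below. Remark B.2, which is not needed for Theorem 3.1, shows that consistency suffices. It also lets the pilot set and $\widehat\theta$ depend on the whole design.

## B Proofs

### B.1 Notation

Put $F_i(\theta)=X_{i,M}^\top\Sigma_i(\theta)^{-1}$, with $F_i=F_i(\theta_0)$ and $\widehat F_i=F_i(\widehat\theta)$. Define

$$
H_i=F_iX_{i,M},\qquad \widehat H_i=\widehat F_iX_{i,M},\qquad H=\sum_{i=1}^NH_i,\qquad \widehat H=\sum_{i=1}^N\widehat H_i,
$$

$$
\varepsilon_i=Y_i-\mu_i,\qquad e_i=Y_i-X_{i,M}\beta^P=\varepsilon_i+r_i.
$$

The matrix $Q=\mathbb EH_i$ is a principal submatrix of the matrix in Assumption 4. Hence it is positive definite, and $\mathbb E\|H_i\|\le\operatorname{tr}Q<\infty$. Given the design, $F_i\varepsilon_i$ has mean zero and covariance $H_i$. Together with the definition of $\beta^P$, this gives

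$$
\mathbb E(F_ir_i)=\mathbb E(F_ie_i)=0,\qquad \mathbb E\|F_ie_i\|^2\le\kappa:=\operatorname{tr}Q+C_h. \tag*{[4]}
$$

We use Markov's inequality in the form $\mathbb P(V>t)\le\mathbb E\min\{1,\mathbb E(V\mid\mathcal F)/t\}$ for $V\ge0$. Thus an $O_p$ or $o_p$ bound on a conditional expectation of $V$ also holds for $V$.

### B.2 Auxiliary Result

For $\theta=(\sigma^2,D)\in\Theta$, let

$$
c=\sigma_0^2/\sigma^2,\qquad \Delta=D_0-cD,\qquad \rho(\theta)=|c-1|+\|D^{-1}\|\,\|\Delta\|.
$$

Then $\rho(\theta)=O(\|\theta-\theta_0\|)$ as $\theta\to\theta_0$.

**Lemma B.1.** *Suppose Assumptions 1, 3 and 4 hold.*

*(a) For $\theta\in\Theta$ and any vector or matrix $v$ with $T_i$ rows, $\|\{F_i(\theta)-F_i\}v\|\le\rho(\theta)\|F_iv\|$.*

*(b) For $\theta\in\Theta_0$, $\mathbb E\{F_i(\theta)e_i\}=0$.*

*Proof.* Since $M_I=M_S=J$, we have $C_i=I_2\otimes(1,X_{i,J}^\top)$. Therefore

$$
C_i^\top B=(B\otimes I)\,C_i^\top\quad\text{for every }2\times2\text{ matrix }B. \tag*{[5]}
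$$

Let $A_i(\theta)=Z_i^\top\Sigma_i(\theta)^{-1}Z_i$. From $Z_iZ_i^\top\preceq\|D^{-1}\|\,\Sigma_i(\theta)$ we get $\|A_i(\theta)\|=\|\Sigma_i(\theta)^{-1/2}Z_i\|^2\le\|D^{-1}\|$.

(a) By the definitions of $c$ and $\Delta$,

$$
\Sigma_{0i}=c\,\Sigma_i(\theta)+Z_i\Delta Z_i^\top. \tag*{[6]}
$$

Multiplying by $Z_i^\top\Sigma_i(\theta)^{-1}$ on the left and by $\Sigma_{0i}^{-1}$ on the right gives

$$
Z_i^\top\Sigma_i(\theta)^{-1}=\{cI_2+A_i(\theta)\Delta\}\,Z_i^\top\Sigma_{0i}^{-1}.
$$

By [5], $F_i(\theta)-F_i=(B\otimes I)F_i$ with $B=(c-1)I_2+A_i(\theta)\Delta$. The claim follows because $\|B\otimes I\|=\|B\|\le\rho(\theta)$.

(b) The vector $F_i(\theta)e_i$ is integrable by (a) and [4]. Write $r_i=Z_iu_i$, where $u_i=m(X_i)-C_i\beta^P$ is a function of $X_i$. By Assumption 3 and [5],

$$
\mathbb E\{F_i(\theta)e_i\mid X_i\}=C_i^\top B_0(\theta)u_i=\{B_0(\theta)\otimes I\}\,C_i^\top u_i .
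$$

At $\theta=\theta_0$ the left side has mean zero by [4], and $B_0(\theta_0)$ is invertible. Hence $C_i^\top u_i$ is integrable with mean zero, and so the left side has mean zero for every $\theta\in\Theta_0$. ∎

### B.3 Proof of Theorem 3.1

**Step 1: A normal vector independent of selection.** Define

$$
U=\sum_{i\notin\mathcal P}(F_i\varepsilon_i-\widehat F_i\widehat W_i),\qquad K=\sum_{i\notin\mathcal P}(H_i+\widehat H_i).
$$

Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal D_N$, $\mathcal P$ and $(Y_i,\widehat W_i)_{i\in\mathcal P}$. It determines $\widehat\theta$, $K$ and the pilot coordinates of $\widehat Y^{\rm sel}$. Given $\mathcal G$, the vectors $\varepsilon_i\sim N(0,\Sigma_{0i})$ and $\widehat W_i\sim N(0,\Sigma_i(\widehat\theta))$, $i\notin\mathcal P$, are mutually independent. For these $i$,

$$
\operatorname{Cov}(F_i\varepsilon_i-\widehat F_i\widehat W_i,\;\varepsilon_i+\widehat W_i\mid\mathcal G)
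=F_i\Sigma_{0i}-\widehat F_i\Sigma_i(\widehat\theta)=X_{i,M}^\top-X_{i,M}^\top=0.
$$

Thus $U$ and $\widehat Y^{\rm sel}$ are jointly Gaussian and uncorrelated given $\mathcal G$, and

$$
U\mid\mathcal G,\widehat Y^{\rm sel}\sim N(0,K).
$$

Set $\xi=K^{-1/2}U$ when $K$ is invertible, and otherwise let $\xi$ be a fresh $N(0,I_d)$ vector. Then $\xi$ has the first two properties in [3].

**Step 2: Approximation of the estimator.** By Assumption 2, $\widehat\rho:=\rho(\widehat\theta)=O_p(N_s^{-1/2})=o_p(1)$. Lemma B.1(a) gives $\|\widehat H_i-H_i\|\le\widehat\rho\,\|H_i\|$. Since $\mathbb E\|H_i\|<\infty$,

$$
\|\widehat H-H\|=o_p(N),\qquad \sum_{i\in\mathcal P}(\|H_i\|+\|\widehat H_i\|)=O_p(N_s)=o_p(N). \tag*{[7]}
$$

The law of large numbers and [7] yield

$$
H/N\xrightarrow{p}Q,\qquad \widehat H/N\xrightarrow{p}Q,\qquad K/N\xrightarrow{p}2Q. \tag*{[8]}
$$

The definition of $\beta^D$ says that $\sum_iF_i(Y_i-X_{i,M}\beta^D)=\sum_iF_i\varepsilon_i$. Also, $Y_i-X_{i,M}\beta^D=e_i+X_{i,M}(\beta^P-\beta^D)$. Therefore

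$$
\begin{aligned}
\widehat H(\widehat\beta-\beta^D)
&=\sum_{i=1}^N\widehat F_i(Y_i-X_{i,M}\beta^D-\widehat W_i)\\
&=\sum_{i=1}^N(F_i\varepsilon_i-\widehat F_i\widehat W_i)+\sum_{i=1}^N(\widehat F_i-F_i)e_i+(\widehat H-H)(\beta^P-\beta^D)\\
&=U+R_1+R_2+R_3+R_4.
\end{aligned}
\tag*{[9]}
$$

We now define the four remainders and show that each is $o_p(N^{1/2})$.

1. $R_1=\sum_{i\in\mathcal P}F_i\varepsilon_i-\sum_{i\in\mathcal P}\widehat F_i\widehat W_i$. Given $(\mathcal D_N,\mathcal P)$, the first sum is centered with covariance $\sum_{i\in\mathcal P}H_i$. Given $(\mathcal D_N,\mathcal P,Y)$, the second is centered with covariance $\sum_{i\in\mathcal P}\widehat H_i$. Both covariances are $o_p(N)$ by [7].

2. $R_2=\sum_{i\in\mathcal P}(\widehat F_i-F_i)e_i$. By Lemma B.1(a) and [4],
$$\|R_2\|\le\widehat\rho\sum_{i\in\mathcal P}\|F_ie_i\|=O_p(N_s^{-1/2})\,O_p(N_s)=o_p(N^{1/2}).$$

3. $R_3=\sum_{i\notin\mathcal P}(\widehat F_i-F_i)e_i$. Condition only on $\mathcal P$ and $(O_i)_{i\in\mathcal P}$, so that $\widehat\theta$ is fixed and the other $O_i$ remain i.i.d. The event $\{\widehat\theta\in\Theta_0\}$ has probability tending to one. On this event the summands are independent, and they are centered by Lemma B.1(b). By Lemma B.1(a) and [4], the conditional mean of $\|R_3\|^2$ is then at most $N\widehat\rho^{\,2}\kappa=o_p(N)$.

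4. $R_4=(\widehat H-H)(\beta^P-\beta^D)$. By [4] and Assumption 4, $\mathbb E\|\sum_iF_ir_i\|^2\le NC_h$. Hence $\beta^D-\beta^P=H^{-1}\sum_iF_ir_i=O_p(N^{-1/2})$ by [8], and [7] gives the bound.

Since $\widehat V^{-1/2}=(2\widehat H)^{-1/2}\widehat H$, and $K$ is invertible with probability tending to one, [8] and [9] give

$$
T_{M,N}=(2\widehat H/N)^{-1/2}(K/N)^{1/2}\,\xi+o_p(1)=\xi+o_p(1).
$$

This establishes [3].

**Step 3: Conclusion.** Fix $\eta>0$. If exactly one of $T_{M,N}\le z$ and $\xi\le z$ holds, then either $\|T_{M,N}-\xi\|>\eta$, or $|\xi_j-z_j|\le\eta$ for some $j$. Given $\mathcal E_M$ and $\mathcal D_N$, the vector $\xi$ is still $N(0,I_d)$, so the second possibility has probability at most $d\eta$. By Assumption 5,

$$
\sup_z\big|\mathbb P(T_{M,N}\le z\mid\mathcal E_M,\mathcal D_N)-\Phi_d(z)\big|
\le d\eta+c_4^{-1}\,\mathbb P(\|T_{M,N}-\xi\|>\eta\mid\mathcal D_N).
$$

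The expectation of the last term tends to zero by [3], so that term is $o_p(1)$. As $\eta$ is arbitrary, [2] follows. ∎

### B.4 A Supplementary Remark

**Remark B.2** (Consistency suffices). *Keep Assumptions 1, 3, 4 and 5. Conclusion [2] holds whenever $N_s=o(N)$, $\mathcal P$ is independent of $Y$ given $\mathcal D_N$, and $\widehat\theta\in\Theta$ is a function of $(\mathcal D_N,\mathcal P,(Y_i)_{i\in\mathcal P})$ with $\widehat\theta\xrightarrow{p}\theta_0$.*

*Proof.* Steps 1 and 3 are unchanged. The $o_p(N)$ bounds in [7] persist because $\widehat\rho=o_p(1)$ and, for every $t>0$,

$$
N^{-1}\,\mathbb E\sum_{i\in\mathcal P}\|H_i\|\le tN_s/N+\mathbb E\big(\|H_1\|\mathbf 1\{\|H_1\|>t\}\big).
$$

Only $R_2+R_3$ needs a new bound. Write $A_i=A_i(\theta_0)$ and $a=\|D_0^{-1}\|\ge\|A_i\|$. Multiplying [6] by $Z_i^\top\Sigma_{0i}^{-1}$ on the left and by $\Sigma_i(\theta)^{-1}$ on the right gives $(I_2-A_i\Delta)Z_i^\top\Sigma_i(\theta)^{-1}=cZ_i^\top\Sigma_{0i}^{-1}$. For $\theta\in\Theta_0$ with $\|\Delta\|\le\delta<1/(4a)$, it follows from [5] that

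$$
g_i(\theta):=c^{-1}F_i(\theta)e_i-F_ie_i=\sum_{k\ge1}\{(A_i\Delta)^k\otimes I\}F_ie_i.
$$

Each coordinate of the $k$th term is a sum of $4^k$ products $wV_i$. Here $w$ is a product of $k$ entries of $\Delta$, so $|w|\le\delta^k$. The $V_i$ are i.i.d., do not involve $\theta$, and satisfy $\mathbb EV_i^2\le a^{2k}\kappa$. The series is dominated by $\|F_ie_i\|$ and has mean zero by Lemma B.1(b), so each $V_i$ may be replaced by $V_i-\mathbb EV_i$. Taking the supremum over these $\theta$,

$$
\mathbb E\sup_\theta\Big\|\sum_{i=1}^Ng_i(\theta)\Big\|\le d\sqrt{N\kappa}\,\sum_{k\ge1}(4a\delta)^k.
$$

Since $\widehat\theta$ is consistent and $\delta$ can be arbitrarily small, $\sum_ig_i(\widehat\theta)=o_p(N^{1/2})$. With $\widehat c=\sigma_0^2/\widehat\sigma^2\xrightarrow{p}1$, we conclude from [4] that

$$
R_2+R_3=\widehat c\sum_{i=1}^Ng_i(\widehat\theta)+(\widehat c-1)\sum_{i=1}^NF_ie_i=o_p(N^{1/2}).\qquad∎
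$$
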